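# Limits of Finite Programming for Shape-Constrained Quantile Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape constraints cost little when a quantile smoothing spline is restricted to a fixed mesh. We ask what they cost in the variational problem itself,

$$\min_{g^{(j)}\ge 0}\ \sum_{i=1}^n \rho_\tau(y_i-g(x_i))+\lambda\|g^{(k)}\|_p .$$

For $1<p\le\infty$, $j\ge1$, $k\ge j+3$ and any fixed design with at least $k+j+2$ distinct points, we show that no finite program built from polynomials and exponentials has the same optimal value for all $(y,\lambda)$. This excludes exact linear, quadratic and semidefinite formulations of every size. For the monotone median fit to $(0,0),(\frac12,0),(1,1)$, with $p=\infty$ and $k=4$, or $p=2$ and $k\ge4$, the solution path in $\lambda$ has infinitely many breakpoints. Two converse results mark the boundary. The optimal value is semialgebraic when $p=\infty$ and $k\le j+2$, and for monotone fits of every order when $p=1$.

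Some Key Words: Regression Quantiles, Monotone Splines, Parametric Programming, Semidefinite Programming, Semialgebraic Sets, O-minimality.

## 1. INTRODUCTION

Koenker and Ng (1992) proposed estimating conditional quantile functions with an $L_p$ roughness penalty on $g''$, and gave linear programs for $p=1$ and $p=\infty$. Koenker, Ng and Portnoy (1994) interpreted the $L_1$ penalty as the total variation of $g'$, for which a linear program is exact. Section 1.3 of the 1992 paper suggests two extensions: penalties on higher derivatives, and constraints of monotonicity or convexity. It argues that the constraints leave the character of the optimization problem unchanged. On a prescribed spline space they are indeed tractable, as He and Ng (1999) show by linear programming and Papp and Alizadeh (2014) by conic programming.

Prescribing the knots changes the estimator, however. This happens already for $\|g''\|_\infty$, contrary to Theorem 1.2 of Koenker and Ng (1992). The responses $0,0,1,1$ at $0,\frac13,\frac23,1$ are interpolated with $\|g''\|_\infty=12$ by a parabolic spline with a knot at $\frac12$, while knots at the design points require $18$. One might hope to recover exactness by freeing the knots, or by passing to semidefinite programming. So we ask whether *any* finite program solves the extended problem exactly.

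Theorem 2 says that none does if $p>1$, the penalized derivative is at least three orders above the constrained one, and $n\ge k+j+2$. The first cases are monotone fits with a penalty on $g^{(4)}$ and convex fits with a penalty on $g^{(5)}$. Theorem 3 exhibits three observations whose path in $\lambda$ has infinitely many breakpoints. Theorems 4.1 and 4.2 show that the gap of three is sharp for the $L_\infty$ penalty, and that $p>1$ is necessary for monotone fits.

Earlier results on closely related problems are positive. Haddad and Halder (2021) show that the endpoint values and derivatives attainable under a bound on $g^{(k)}$, with no shape constraint, form a semialgebraic set. Cibulka, Matoušek and Paták (2015) treat interpolation under a shape constraint, with no penalty, by semidefinite programming. Jiang and Luli (2026) solve monotone Hermite interpolation with least $\|g''\|_\infty$.

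The closest negative results come from control theory. Robbins (1980) found trajectories that touch a third-order state constraint infinitely often, and Wang et al. (2024) found the same behavior for a fourth-order integrator with bounded velocity. Their examples suggested where to look. Such *chattering* does not by itself prevent a finite formulation: the solutions of Fuller's problem chatter, yet its value function is semialgebraic (Zelikin and Borisov, 1994). Our task is to show that infinitely many changes of regime can be detected from finitely many fitted values on one fixed design. Łojasiewicz and Sussmann (1985) constructed other control problems whose value functions fail to be subanalytic. We know of no earlier obstruction of this kind for a smoothing spline.

### 1.1. Finite Formulations

Fix $\tau\in(0,1)$, integers $k\ge2$ and $1\le j\le k$, and a design $0\le x_1<\dots<x_n\le1$ with $n>j$. Put $r=k-j$ and $\rho_\tau(u)=(\tau-I(u<0))u$. For $\lambda>0$ let

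$$V(y,\lambda)=\inf\Big\{\sum_{i=1}^n\rho_\tau(y_i-g(x_i))+\lambda\|g^{(k)}\|_p\ :\ g^{(j)}\ge0 \text{ on } [0,1]\Big\}.\tag{1.1}$$

For $p>1$, $g^{(k-1)}$ is absolutely continuous. For $p=1$ the penalty is the total variation of $g^{(k-1)}$.

Call a set *definable* if it can be obtained from sets $\{z:P(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})>0\}$, with $P$ a real polynomial, by finitely many unions, complements and coordinate projections. Without the exponentials we get the *semialgebraic* sets. Any set described from definable sets by logical connectives and quantifiers over real variables is definable, and likewise for semialgebraic sets. By Wilkie (1996), **every definable subset of $\mathbf R$ is a finite union of points and intervals.**

**Definition.** Problem (1.1) has a *finite formulation* if

$$V(y,\lambda)=\inf\{\phi(w,y,\lambda):(w,y,\lambda)\in C\}\quad\text{for all } y\in\mathbf R^n,\ \lambda>0,$$

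where $w$ is finite dimensional and $C$ and the graph of $\phi$ are definable.

This covers linear, quadratic, semidefinite, power cone and exponential cone programs whose coefficients are polynomial in $(y,\lambda)$. Binary variables and nonconvex polynomial constraints are allowed. The size of the program and its real constants may depend arbitrarily on the design and on $k,j,p,\tau$.

The central object is the convex set

$$K=\{(g(x_1),\dots,g(x_n)):\ g^{(j)}\ge0,\ \|g^{(k)}\|_p\le1\}.$$

Let $M_i$ be the B-spline of degree $j-1$ on $x_i,\dots,x_{i+j}$ with integral one. Let $d_i(\theta)$ be $j!$ times the divided difference of $\theta\in\mathbf R^n$ on these points. Writing $f=g^{(j)}$, Peano's formula (de Boor, 1978) shows that $\theta\in K$ exactly when

$$d_i(\theta)=\int fM_i\quad(1\le i\le n-j)\quad\text{for some } f\in\mathcal F=\{f\ge0:\|f^{(r)}\|_p\le1\}.$$

Let $\Pi$ be the polynomials of degree less than $r$, and $\Pi_+$ those that are nonnegative on $[0,1]$. If $r\ge1$, each $f\in\mathcal F$ is within 1 of a Taylor polynomial in $\Pi$, so

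$$\|f-P\|_\infty\le2\quad\text{for some }P\in\Pi_+.\tag{1.2}$$

A bound on any one $\int fM_i$ therefore bounds $f$. Bounded sequences in $\mathcal F$ have subsequences converging to members of $\mathcal F$, in $C^{r-1}$ if $p>1$ and in $L_1$ if $p=1$. Hence $K$ is closed. For $r=0$ this follows from weak-star compactness.

**Lemma 1.** Problem (1.1) has a finite formulation if and only if $K$ is definable. If $K$ is semialgebraic, so is $V$.

*Proof.* We have $V(y,\lambda)=\inf\{\sum\rho_\tau(y_i-\theta_i)+\lambda s: s>0,\ \theta/s\in K\}$. Conversely, a finite formulation makes $V$ definable, and

$$K=\{y:V(y,\lambda)\le\lambda\text{ for all }\lambda>0\}.$$

The inclusion $\subset$ is clear. If $y$ belongs to the right side, choose fitted values $\theta_\lambda$ with objective at most $\lambda+\lambda^2$. Then $\theta_\lambda/(1+\lambda)$ lies in $K$ and tends to $y$ as $\lambda\to0$. □

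### 1.2. Duality

Assume $r\ge1$, and $r\ge2$ if $p=1$. For a linear combination $q$ of the $M_i$, consider

$$\max_{f\in\mathcal F}\ -\int qf.\tag{1.3}$$

By (1.2) the maximum is attained if $\int qP>0$ for all nonzero $P\in\Pi_+$.

Call a finite measure $\mu\ge0$ on $[0,1]$ *admissible* if $\sigma=\mu-q\,dt$ annihilates $\Pi$. Its *potential* is

$$u(t)=\int\frac{(s-t)_+^{r-1}}{(r-1)!}\,d\sigma(s)=(-1)^r\int\frac{(t-s)_+^{r-1}}{(r-1)!}\,d\sigma(s).\tag{1.4}$$

It vanishes outside $[0,1]$ and satisfies $(-1)^ru^{(r)}=\sigma$. With $p^*$ conjugate to $p$, Taylor's formula gives, for $f\in\mathcal F$,

$$-\int qf=\int u\,df^{(r-1)}-\int f\,d\mu\le\|u\|_{p^*}.\tag{1.5}$$

When equality holds we call $(f,\mu)$ a *pair* and $\mu$ a *multiplier*.

Every maximizer belongs to a pair. Indeed, the constant 1 is interior to the positive cone of $C[0,1]$. The Lagrange multiplier theorem (Luenberger, 1969, §8.3) therefore supplies $\mu\ge0$ such that $\int f\,d\mu=0$ and $f$ maximizes $\int f\,d\sigma$ subject only to $\|f^{(r)}\|_p\le1$. This forces admissibility and equality in (1.5).

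By (1.5), *every maximizer forms a pair with every multiplier*. In a pair, $f$ vanishes on the support of $\mu$. If $u\not\equiv0$, then also:

- for $1<p<\infty$, $f^{(r)}$ is a positive multiple of $|u|^{p^*-1}\operatorname{sgn}u$;
- for $p=\infty$, $f^{(r)}=\operatorname{sgn}u$ almost everywhere on $\{u\ne0\}$;
- for $p=1$, the positive and negative parts of $df^{(r-1)}$ are carried by $\{u=\|u\|_\infty\}$ and $\{u=-\|u\|_\infty\}$ respectively.

When $p=\infty$ we may redefine $f\in\mathcal F$ to the left of a point by setting $f^{(r)}=(-1)^r$ and keeping the lower derivatives continuous. On the right we use $f^{(r)}=1$. This *maximal continuation* can only increase $f$, so it stays in $\mathcal F$.

### 1.3. Counting Zeros

Zeros of a function are *separated* if it does not vanish identically between any two of them. We use two consequences of Rolle's theorem.

**(Z1)** If $F^{(s-1)}$ is absolutely continuous and $F$ has $Z$ separated zeros, counted with multiplicities up to $s$, then $F^{(s)}$ changes sign at least $Z-s$ times.

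**(Z2)** Let $r\ge3$. Suppose $w$ vanishes outside a bounded open interval $I$ and on no subinterval of $I$, and that $w^{(r)}$ is a measure on $\mathbf R$ with at most $S$ sign changes. Then $w$ has at most $S-r$ zeros in $I$, counted with multiplicities up to two.

To obtain (Z2), apply (Z1) with $s=r-1$, counting each endpoint $r-1$ times. With $Z$ interior zeros, $w^{(r-1)}$ has at least $Z+r-1$ sign changes. Since it has compact support, $w^{(r)}$ has at least one more.

## 2. OBSTRUCTIONS

Throughout this section $1<p\le\infty$ and $r\ge3$. Take two consecutive B-splines $M=M_i$ and $N=M_{i+1}$, put $[\alpha,\beta]=[x_i,x_{i+j+1}]$, and consider (1.3) with

$$q_a=aM-N,\qquad a>0.$$

Let $h(a)$ be its value, a positive nonincreasing function, possibly infinite. There is a point $\gamma$ such that $q_a>0$ on $(\alpha,\gamma)$ and $q_a<0$ on $(\gamma,\beta)$. This is clear for $j=1$. For $j\ge2$, two zeros in the common interior of the supports would contradict the nonsingularity of B-spline collocation (the Schoenberg–Whitney theorem; de Boor, 1978).

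Call a pair *regular* if $\mu$ has only finitely many support points in $(\alpha,\gamma)$.

**Lemma 2.1.** Let $(f,\mu)$ be regular, with atoms $z_1,\dots,z_L$ in $(\alpha,\gamma)$. Let $\alpha'=\min\operatorname{supp}\sigma$. Put $e=1$ if $\mu[0,\alpha]>0$ and $e=0$ otherwise. Then:

(i) the zeros of $f$ in $(\alpha',\beta]$ are exactly the $z_l$, and $f''(z_l)>0$;

(ii) a zero of $f$ at $\alpha'$ has multiplicity at most $e+1$;

(iii) $\mu$ consists of the atoms $z_l$ and, if $e=1$, an atom at $\alpha'$;

(iv) the zeros of $u$ in $(\alpha',\beta)$ are finite in number and simple.

*Proof.* Let $\beta'=\max\operatorname{supp}\sigma$. The measure $\sigma$ has $S=2L+e+1$ sign changes. By (1.4), $u$ is positive on $[\gamma,\beta')$, has no zero in $(\alpha',\alpha]$, and has sign $(-1)^{r+1+e}$ just to the right of $\alpha'$. On $(\alpha,\gamma)$ it consists of finitely many nonzero polynomial pieces. By (Z2) it has at most $S-r$ zeros in $(\alpha',\beta')$.

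Extend the restriction of $f$ to $[\alpha',\beta']$ to a function $F\in C^{r-1}(\mathbf R)$, setting $F^{(r)}=(-1)^{r+1+e}$ on the left and $F^{(r)}=1$ on the right. Then $F^{(r)}\ne0$ almost everywhere, and it changes sign only where $u$ does. By (Z1), $F$ has at most $S$ zeros, counted with multiplicities up to three.

The $z_l$ supply $2L$ of them. There are $e+1$ more in $(-\infty,\alpha']$:

- If $e=0$, then $F(\alpha')\ge0$ and $F(-\infty)=-\infty$.
- If $e=1$, then $F(\alpha')=0$, $F'(\alpha')\ge0$ and $F(-\infty)=+\infty$. So either $\alpha'$ is a double zero or another zero precedes it.

This accounts for all $S$ zeros, which proves (i) and (ii). Since $f$ vanishes on the support of $\mu$, (iii) follows. Finally, (Z1) now gives $S-r$ sign changes of $u$, leaving no room for a multiple zero. □

If a pair is not regular, zeros of $f$ accumulate at a point of $[\alpha,\gamma]$, where $f,\dots,f^{(r-1)}$ all vanish. Thus *a pair is regular exactly when $f$ has no triple zero in $[\alpha,\beta]$.* Regularity can therefore be read from $\mu$ alone or from $f$ alone. So for a given $a$ either all pairs are regular or none is, and in the first case we call $a$ regular.

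Put

$$a_0=\max_{0\ne P\in\Pi_+}\ \int NP\Big/\int MP .$$

For $f$ and $P$ as in (1.2), $\int q_af\ge(a-a_0)\int MP-2(a+1)$. So for $a>a_0$ maximizers exist and are bounded, locally uniformly in $a$. Multipliers have mass $a-1$.

If $a_\nu\to a$ and $(f_\nu,\mu_\nu)$ are pairs with $f_\nu$ bounded, then along a subsequence $f_\nu$ converges in $C^2$, $\mu_\nu$ weakly, and the potentials uniformly. Equality in (1.5) persists, so the limit is a pair for $a$.

**Lemma 2.2.** There is a nonempty interval $(a_1,a_2)$ of regular values, with $a_0\le a_1<a_2\le\infty$, such that the least number of atoms of a multiplier tends to infinity as $a\uparrow a_2$.

*Proof.* Triple zeros persist under $C^2$ limits, so the regular values form an open subset of $(a_0,\infty)$.

Suppose it is empty, and take pairs for $a_\nu\downarrow a_0$. Each $f_\nu$ has a zero of multiplicity $r$, so $|f_\nu|\le1$. We obtain a limit pair for $a_0$ with a triple zero in $[\alpha,\beta]$. But the polynomial attaining $a_0$ satisfies $\int P\,d\mu=\int q_{a_0}P=0$. So $\mu$ has finite support and the pair is regular, a contradiction.

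Let $(a_1,a_2)$ be a component of the regular set. Suppose that multipliers $\mu_\nu$ for some $a_\nu\uparrow a_2$ have a bounded number of atoms. If $a_2<\infty$, a limit pair shows that $a_2$ is regular, which is false.

If $a_2=\infty$, a subsequence of $\mu_\nu/a_\nu$ converges to a finitely supported $\bar\mu$. The norms $\|u_\nu\|_{p^*}=h(a_\nu)$ are bounded, so the potential of $\bar\mu-M\,dt$, which is $\lim u_\nu/a_\nu$, vanishes. Then $\bar\mu=M\,dt$, again a contradiction. □

New zeros of $f$ can enter $[\alpha,\beta]$ only through $\alpha$. We now use the design points on the left to record each entry.

**Theorem 2.** Let $1<p\le\infty$, $j\ge1$, $k\ge j+3$ and $n\ge k+j+2$. For every design and every $\tau$, the set $K$ is not definable, and (1.1) has no finite formulation.

*Proof.* Take $i=k+1$, so that $\alpha=x_{k+1}>0$, and let $a\in(a_1,a_2)$. If a maximizer vanishes at $\alpha$, the zero is at least double because $f\ge0$. Lemma 2.1 then gives $\alpha'=\alpha$, $e=1$ and $f''(\alpha)>0$.

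Hence, in every pair, the zeros of $f$ in $[\alpha,\beta]$ are exactly the atoms of $\mu$ there, and $f''>0$ at each. This set depends only on $a$. Let $\ell(a)$ be its cardinality, and let

$$E=\{a\in(a_1,a_2):\text{the maximizers vanish at }\alpha\}.$$

By Lemmas 2.1(iii) and 2.2, $\ell(a)\to\infty$ as $a\uparrow a_2$.

*Both $E$ and its complement accumulate at $a_2$ from below.* Otherwise some $(a_3,a_2)$ lies in one of them. Let $a_\nu\to a$ in this interval, with pairs $(f_\nu,\mu_\nu)\to(f,\mu)$. For large $\nu$, the zeros of $f_\nu$ in $[\alpha,\beta]$ lie near those of $f$. Near each zero of $f$ in $(\alpha,\beta)$, $f_\nu$ has at least one zero because $\mu_\nu$ has mass there, and at most one because it is nonnegative and strictly convex. If $f(\alpha)=0$, then $f_\nu(\alpha)=0$ by the choice of interval, and strict convexity excludes another zero nearby. Also $f(\beta)>0$. So $\ell$ is locally constant, hence constant, on $(a_3,a_2)$, a contradiction.

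*The set $E$ can be described from $K$.* For $\theta\in\mathbf R^n$ let $P_\theta$ be the polynomial of degree at most $k$ through $(x_i,\theta_i)$, $i\le k+1$. Put $\kappa=0$ if $p<\infty$ and $\kappa=(-1)^r$ if $p=\infty$. We claim that $a\in(a_1,a_2)$ belongs to $E$ if and only if

$$\text{some maximizer }\theta\text{ of }d_{k+2}-a\,d_{k+1}\text{ over }K\text{ has }P_\theta^{(k)}=\kappa\text{ and }P_\theta^{(j)}(\alpha)=0.\tag{2.1}$$

Let $a\in E$. Then $\alpha'=\alpha$, so $u=0$ on $[0,\alpha]$. If $p<\infty$, this gives $f^{(r)}=\kappa$ there. If $p=\infty$, maximal continuation achieves the same without changing $\int q_af$. A function $g$ with $g^{(j)}=f$ is then a polynomial on $[0,\alpha]$, and its values satisfy (2.1).

Conversely, let $\theta$ satisfy (2.1), and let $g$ take these values with $f=g^{(j)}\in\mathcal F$. Then $f$ maximizes (1.3). On $(0,\alpha)$ the function $g^{(k)}-\kappa$ does not change sign. For $p=\infty$ this is because $|g^{(k)}|\le1$, and for $p<\infty$ because $(-1)^ru\ge0$ there by (1.4). Its average against the B-spline on $x_1,\dots,x_{k+1}$ is $P_\theta^{(k)}-\kappa=0$. Hence $g=P_\theta$ on $[x_1,\alpha]$, and $f(\alpha)=0$.

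If $K$ were definable, (2.1) would make $E$ definable. But $E$ has infinitely many components, contradicting Wilkie's theorem. Lemma 1 completes the proof. □

The same proof shows that $K$ is definable in no o-minimal expansion of the real field. Since $K$ does not involve the loss, the obstruction comes entirely from the combination of penalty and constraint.

## 3. PATHS

A principal attraction of the linear programs of Koenker and Ng (1992) is that finitely many pivots trace all solutions as $\lambda$ varies. The next example shows that the exact path need not consist of finitely many analytic arcs, even for three observations.

**Theorem 3.** Let $j=1$, $\tau=\frac12$, $x=(0,\frac12,1)$ and $y=(0,0,1)$. Suppose that $p=\infty$ and $k=4$, or that $p=2$ and $k\ge4$. Then $\lambda\mapsto V(y,\lambda)$ fails to be real analytic at infinitely many points. So does $\lambda\mapsto\hat g_\lambda(\frac12)$, for every choice of solutions $\hat g_\lambda$.

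*Proof.* We use Section 2 with $i=1$, so that $\alpha=\alpha'=0$, $\gamma=\frac12$ and $\beta=1$.

*Reduction to $h$.* Here $h(a)=2\max_K\{(\theta_3-\theta_2)-a(\theta_2-\theta_1)\}$. Convex duality in $\mathbf R^3$ gives

$$V(y,\lambda)=\max\{c_3:\ |c_i|\le\tfrac12,\ c\cdot\theta\le\lambda\text{ on }K\}.$$

Since $K$ contains the constants, a feasible $c$ with $c_3>0$ has the form $c_3(a,-1-a,1)$. Its constraints reduce to $c_3(1+a)\le\frac12$ and $c_3h(a)\le2\lambda$. As $h$ is nonincreasing, for $a>a_0$ we get

$$V(y,\lambda(a))=\frac1{2(1+a)},\qquad\text{where }\ \lambda(a)=\frac{h(a)}{4(1+a)}.$$

The function $\lambda(a)$ is continuous and strictly decreasing. On its range $V$ is concave and strictly increasing. So if $V$ is analytic at $\lambda(a)$, then $V'>0$ there, and $h$ is analytic at $a$.

On this range, complementary slackness gives $\hat g_\lambda(0)=0$, $\hat g_\lambda(1)=1$ and $\hat g_\lambda(\frac12)\ge0$. Hence $V-\lambda V'=\frac12\hat g_\lambda(\frac12)$ almost everywhere, and $V$ is analytic wherever $\hat g_\lambda(\frac12)$ is. It therefore suffices to show that $h$ is not analytic on any interval $(a_3,a_2)\subset(a_1,a_2)$.

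Suppose it is. Let $m(a)$ be the least number of atoms of a multiplier. We show that $m$ is constant on a punctured neighborhood of each $a\in(a_3,a_2)$. By connectedness these constants agree, which contradicts Lemma 2.2.

*Noncritical values.* Call $a$ critical if some pair has $f(0)=0=\mu\{0\}$. If $a$ is not critical, then in every pair the zeros of $f$ in $[0,1]$ are exactly the atoms of $\mu$. By Lemma 2.1, at each of them $f''>0$, or else the zero is at 0 and $f'(0)>0$. The limit argument of Theorem 2 shows that $m$ is constant near $a$.

*Critical values.* Fix a pair with $f(0)=0=\mu\{0\}$, and write $\mu=\sum_{l\le L}\omega_l\delta_{z_l}$. We first note:

(∗) A compactly supported spline $w$ of degree $r-1$, with simple knots at zeros of $f$, is zero if it vanishes at every sign change of $f^{(r)}$.

Otherwise take a component of its support, containing $b$ zeros of $f$. By (Z2), $w$ has at most $b-1-r$ zeros inside it. But $f$ has at least $2b-1$ zeros there with multiplicity, so $f^{(r)}$ changes sign at least $2b-1-r$ times. This proves (∗).

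Applied to a difference of potentials, (∗) shows that $\mu$ is the only multiplier for $a$. By Lemma 2.1(ii), no maximizer for $a$ has a double zero at 0. So for $a'$ near $a$, every multiplier has exactly $L$ atoms in $(0,1]$, with masses and positions near $(\omega_l,z_l)$. It may have one more atom, at 0.

We have $2L\ge r$. Otherwise $P=\prod(t-z_l)^2\in\Pi_+$ would have $\int q_aP=0$, contrary to $a>a_0$. The $r$ admissibility equations therefore have full rank in $(\omega_l,z_l)$. So the nearby $L$-atom measures admissible for $a'$ form an analytic manifold depending analytically on $a'$. On it put $\Psi=\int|u|^{p^*}/p^*$.

For $p=2$, $\Psi$ is a polynomial in the parameters. For $p=\infty$ and $r=3$, consider the given pair on $(0,\frac12)$ and the function

$$H=q_af-u''f'+u'f''-|u|.$$

Away from the atoms $u'''=q_a=2a$ and $f'''=\operatorname{sgn}u$, so $H'=0$. It is continuous at the atoms, where $f'=0$. Moreover $H(0+)=0$, because $f(0)=0=\mu\{0\}$. Hence $u'(z_l)f''(z_l)=|u(z_l)|$, and Lemma 2.1(iv) gives $u(z_l)\ne0$.

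The zeros $\xi$ of $u$ in $(0,1)$ are thus simple and interior to its polynomial pieces. On the manifold, $u$ remains a positive multiple of $t^3$ before the first atom and of $(1-t)^3$ after $\frac12$. So the zeros move analytically, no new ones appear, and $\Psi$ is analytic.

Differentiate twice along a curve through $\mu$ in the manifold for $a$. Using $\int uf^{(r)}=\sum\omega_lf(z_l)-\int q_af$, we find

$$\ddot\Psi=Q(\dot u)+h(a)^{p^*-1}\sum_l\omega_lf''(z_l)\dot z_l^{\,2},$$

where $Q(\dot u)=\int\dot u^2$ for $p=2$ and $Q(\dot u)=2\sum_\xi\dot u(\xi)^2/|u'(\xi)|$ for $p=\infty$. If $\ddot\Psi=0$, then all $\dot z_l=0$. Next $\dot u=0$ by (∗), and so all $\dot\omega_l=0$. Thus $\mu$ is a nondegenerate minimum of $\Psi$.

By the implicit function theorem, the local minimum value $\Psi_*(a')$ is analytic near $a$. By (1.5), $\Psi_*(a')\ge h(a')^{p^*}/p^*$. If equality holds then $m(a')=L$, and otherwise $m(a')=L+1$. The difference of the two sides is analytic by hypothesis. It therefore vanishes identically near $a$, or nowhere on a punctured neighborhood of $a$. In both cases $m$ is constant on a punctured neighborhood. □

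## 4. EXCEPTIONS

We now show that neither $r\ge3$ nor $p>1$ can be dropped from Theorem 2. Call $q=\sum b_iM_i$ *generic* if it vanishes identically on no interval $(x_i,x_{i+1})$. A *piece* is an interval on which $f$ is a polynomial of degree at most $r$.

**Lemma 4.** Let $p\in\{1,\infty\}$. Suppose there is a $B$ such that, whenever $q$ is generic and (1.3) is attained, some maximizer consists of at most $B$ pieces. Then $K$ is semialgebraic.

*Proof.* The vectors $(\int fM_i)_i$, for $f\in\mathcal F$ with at most $B$ pieces, form a semialgebraic set. By Carathéodory's theorem, so does its closed convex hull $C$. Also $C\subset d(K)$, where $d=(d_i)_i$.

Suppose $d^0\in d(K)\setminus C$, and choose $b$ with $b\cdot d^0<\inf_Cb\cdot d$. Since $C$ contains the image of the cone $\Pi_+$, the function $q=\sum b_iM_i$ has $\int qP\ge0$ on $\Pi_+$. Since $C$ lies in the nonnegative orthant, the separation survives a small increase of every $b_i$. Choose the increase so that $q$ is generic. Now $\int qP>0$ for nonzero $P\in\Pi_+$, so (1.3) is attained. By hypothesis it is attained at a point of $C$, contradicting the separation. Hence $K=d^{-1}(C)$. □

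### 4.1. The $L_\infty$ Penalty

**Theorem 4.1.** If $p=\infty$ and $k\le j+2$, then $K$ and $V$ are semialgebraic for every design.

*Proof.* Let $q$ be generic. If $r=0$, then $f=I(q<0)$ is a maximizer with a bounded number of pieces. For $r=1,2$ take a pair. Cut $[x_1,x_n]$ at the design points and at the zeros of $q$, obtaining at most $j(n-1)$ open intervals $I$.

If $q<0$ on $I$, then $u$ is strictly decreasing ($r=1$) or strictly convex ($r=2$) there. So $f$ has at most three pieces in $I$.

If $q>0$ on $I$, consider a component of $I\cap\{f>0\}$. On it $u$ is strictly increasing ($r=1$) or strictly concave ($r=2$), so $f$ has at most three pieces. If both its endpoints were in $I$, then $f$ would vanish at both, as would $f'$ when $r=2$. For $r=1$, $f'=\operatorname{sgn}u$ would have to take the signs $+,-$ in that order. For $r=2$, $f''=\operatorname{sgn}u$ would have to take the signs $+,-,+$. Both are impossible. So there are at most two components, and $f=0$ on the rest of $I$.

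Outside $[x_1,x_n]$ use maximal continuation. Lemmas 4 and 1 now apply. □

Thus, for $n\ge k+j+2$, the $L_\infty$ problem has a finite formulation exactly when $k\le j+2$.

### 4.2. The $L_1$ Penalty

**Theorem 4.2.** If $p=1$ and $j=1$, then $K$ and $V$ are semialgebraic for every $k\ge2$ and every design.

*Proof.* For $k=2$, linear interpolation preserves monotonicity and minimizes the penalty, so $K$ is a polyhedron. Let $r\ge2$. A generic $q$ is a nonzero constant on each design interval. If the value of (1.3) is zero, take $f=0$. Otherwise scale $q$ so that the value is 1, take a pair, and put $v=(-1)^ru$. Then

$$|v|\le1,\qquad v^{(r)}=\mu-q.$$

By (1.4), $|v|$ is strictly monotone where it is nonzero on $[0,x_1]$ and on $[x_n,1]$. So $|v|<1$ outside $[x_1,x_n]$, and $f$ has one piece on each side.

*A local bound.* Let $I$ lie within a design interval and satisfy $|q|\,|I|^r\le A$. We claim that the number of pieces of $f$ in $I$ is bounded in terms of $A$ and $r$.

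For $t_0\in I$, the bounded function $v+q(t-t_0)^r/r!$ has nonnegative $r$th derivative, so it is monotone on each of at most $r$ subintervals. This bounds the variation of $v$ on $I$. Thus $I$ splits into boundedly many intervals on each of which $v$ omits $1$ or omits $-1$. On each of these $f^{(r-1)}$ is monotone, so by (Z1) the set $\{f>0\}$ has at most $r+1$ components. On a component $v$ is a polynomial of exact degree $r$, so $df^{(r-1)}$ is carried by at most $r$ points. This proves the claim.

Suppose now that the hypothesis of Lemma 4 fails along a sequence $q_\nu$, scaled as above. Integrating $v_\nu^{(r)}\ge-q_\nu$ against smooth bumps shows that $q_\nu$ is bounded below. Passing to a subsequence, on each design interval $q_\nu$ is either bounded or tends to $+\infty$. The local bound handles intervals of the first kind.

Consider a maximal run of intervals of the second kind. We show that $f_\nu$ vanishes on the run, except within $O(q_\nu^{-1/r})$ of each end, where $q_\nu$ denotes the value at that end. The local bound then gives a contradiction.

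It suffices to construct $\tilde v_\nu$, supported in $[0,1]$, that vanishes on this middle part and satisfies

$$|\tilde v_\nu|\le1,\qquad \tilde v_\nu^{(r)}\ge-q_\nu.\tag{4.1}$$

For then $\tilde v_\nu^{(r)}+q_\nu$ is a multiplier by (1.5), and it has positive density on the middle part. We will join $v_\nu$ to zero near the left end of the run. The right end is treated in the same way, using $(-1)^rv_\nu(1-t)$.

*Rescaling.* Move the left end to 0 and rescale by $q_\nu^{1/r}$. On bounded sets, eventually $q_\nu=1$ for $s>0$, while $q_\nu\to0$ uniformly for $s<0$. Testing against bumps bounds the measures $\mu_\nu$ locally. Along a subsequence $\mu_\nu\to\mu$ vaguely and $v_\nu\to v$ locally uniformly. The first $r-1$ derivatives converge at every point that is not an atom of $\mu$.

On $(-\infty,0)$ we have $|v|\le1$ and $v^{(r)}=\mu\ge0$. Boundedness shows successively that $v^{(r-1)},\dots,v'$ are nondecreasing and tend to zero at $-\infty$. Hence

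$$v(s)=c+\int\frac{(s-z)_+^{r-1}}{(r-1)!}\,d\mu(z)\quad(s<0),\qquad |c|\le1.$$

For $-D$ not an atom, let $\pi_D(s)$, $s\in\mathbf R$, be the same integral restricted to $z\le-D$. It is nonnegative and nondecreasing, and tends to zero for each $s$ as $D\to\infty$.

Fix $T>1$ and a smooth $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[T,\infty)$, with $|\chi^{(r)}|\le\frac12$. Choose $\delta\in(0,1)$ so that $|(\chi P)^{(r)}|\le1$ on $[1,T]$ whenever $P\in\Pi$ is within $\delta$ of $c$ there.

We construct $w_\nu$ that agrees with $v_\nu$ to the left of $-D-1$, satisfies (4.1) up to $T$, and is such a polynomial on $[1,T]$. Then $\chi w_\nu$ is the required join.

*The case $c>-1$.* Continue $v_\nu$ from $-D$ by $w_\nu^{(r)}=-q_\nu$ on $(-D,\eta)$ and $w_\nu^{(r)}=0$ afterwards. On $[-D,T]$ the limit of $w_\nu$ is

$$c+\pi_D(s)-\frac{s_+^r-(s-\eta)_+^r}{r!}.$$

Choose $\eta\in(0,1)$ so that the fraction is less than $\min(\delta/2,1+c)$ on $[0,T]$. Then choose $D$ so that $\pi_D(T)<\eta^r/r!$. The limit is within $\delta/2$ of $c$, exceeds $-1$, and is less than 1 on $[\eta,T]$. Up to $\eta$ we have $w_\nu\le v_\nu\le1$, since we only removed positive mass. So $w_\nu$ has the required properties for large $\nu$.

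*The case $c=-1$.* Add an atom of mass $\epsilon$ to $v_\nu^{(r)}$ at $-D-1$. Continue from $-D$ by $w_\nu^{(r)}=-q_\nu$ on $(-D,0)$ and $w_\nu^{(r)}=0$ afterwards. On $[-D-1,T]$ the limit is

$$-1+\pi_D(s)+\epsilon\,\frac{(s+D+1)^{r-1}}{(r-1)!}.$$

For large $D$ and then small $\epsilon>0$, it is less than $-1+\delta$, and it exceeds $-1$ on $[-D,T]$. Up to $-D$ we have $w_\nu\ge v_\nu\ge-1$. Again $w_\nu$ has the required properties for large $\nu$.

If the run begins at the endpoint 0 of the original domain, then $v_\nu=0$ on the left and $c=0$. The first construction leaves it zero there. Otherwise the changes lie inside $(0,1)$ for large $\nu$. The changes at different ends are eventually disjoint, so $\tilde v_\nu$ exists. Lemmas 4 and 1 finish the proof. □

Thus, for monotone fits with $k\ge4$ and $n\ge k+3$, the $L_1$ penalty is the only member of the $L_p$ family with a finite formulation.

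### 4.3. Extensions

Theorems 2 and 3 concern exact computation, and do not prevent accurate approximation on a fine mesh. The formulations supplied by Theorems 4.1 and 4.2 are semialgebraic, and we have not shown that they can be made small or semidefinite. We also leave undecided the $L_1$ penalty of high order under convexity, and Theorem 3 for $p=\infty$ with $k>4$.

## 5. Acknowledgement

The zero counting follows the tradition of perfect splines, as in Karlin (1975). The representation of $v$ in Section 4.2 is that of Williamson (1956) for multiply monotone functions. Failure of semialgebraicity is a standard obstruction to semidefinite formulations; see Fawzi et al. (2022).
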